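\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IL}{\mathcal{IL}}
\newcommand{\bigO}{\mathcal{O}}

\title{Information Loss and Convexity in Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{lou} determined how fast an infinitely wide ReLU network of depth $L$ forgets its inputs in the forward and backward passes, and showed that the two rates balance at layers $l=\Theta(L^{3/5})$. We give a short, self-contained proof. At every finite width, the backward information is an average slope of a convex function defined by the forward pass. Bounding slopes by chords then gives both its infinite width limit and its large depth behaviour. The argument needs neither gradient independence nor the asymptotic analysis of a product over layers. It recovers all the upper and lower bounds, uniformly in the inputs and with explicit leading constants.
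\end{abstract}

\section{Introduction}

The Neural Tangent Kernel (NTK) of \citet{jacot} is a sum of contributions from the individual layers. In a fully-connected network with activation $\phi$ and pre-activations $z_l$, layer $l$ contributes
\[
K_l(x,x')=\big[\phi(z_{l-1}(x))\cdot\phi(z_{l-1}(x'))\big]\,
\big[\nabla f_{l:L}(z_l(x))\cdot\nabla f_{l:L}(z_l(x'))\big],
\]
where $f_{l:L}$ sends $z_l$ to the output. At initialization, the first factor degenerates far from the input and the second degenerates far from the output. The Equilibrium Hypothesis of \citet{lou} predicts that the layers which align best with the labels during training are those where the two effects are comparable. Their main result computes both rates for ReLU networks and locates the balance at $l=\Theta(L^{3/5})$.

\paragraph{The existing proof.} Most of the work concerns the backward factor, which is treated in three stages. The gradient independence theorem of \citet{yang} expresses its infinite width limit as a product of $L-l$ terms. A uniform expansion of each term is then taken from \citet{hayountk}. Finally, a lemma on products turns these expansions into a rate.

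\paragraph{Contributions.} We replace the three stages by the fact that the derivative of a convex function lies between the slopes of neighbouring chords. We apply it first to the output covariance of a finite network, viewed as a function of the input correlation. The backward limit then follows from the law of large numbers for the forward pass. We apply it a second time to the chords joining consecutive forward correlations $c_k$, and obtain
\[
\frac{c_L-c_{L-1}}{c_l-c_{l-1}}
\;\le\;\text{backward information at layer } l\;\le\;
\frac{c_{L+1}-c_L}{c_{l+1}-c_l}.
\]
These bounds are tight enough to give even the logarithmic rate of \citet{lou}. What remains is one scalar recursion, which we solve in a few lines. Beyond elementary analysis and probability, we use only the arc-cosine formula \eqref{eq:g} and the two textbook identities \eqref{eq:hermite} for Hermite polynomials.

\section{Geometric Information in ReLU Networks}\label{sec:setup}

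\paragraph{Fully-connected Feedforward Neural Network (FFNN).} Inputs $x\in\R^d$ have norm $\sqrt d$, and $\phi(v)=\max(v,0)$ acts on each coordinate. The network is
\[
z_1(x)=W_1x,\qquad z_k(x)=W_k\,\phi(z_{k-1}(x)),\quad 2\le k\le L.
\]
The hidden layers have width $N$ and the output $z_L$ is a scalar. The weights are independent centered Gaussians, with variance $1/d$ in $W_1$ and $2/N$ elsewhere. For fixed weights, the map $f_{l:L}:z_l\mapsto z_L$ is Lipschitz and positively homogeneous. Its gradient exists almost everywhere, and we set $\nabla f_{l:L}(0)=0$, in line with the convention $\phi'(0)=0$.

\begin{definition}[Forward and backward information]
For $2\le l\le L$ and $l<L$ respectively, let
\begin{align*}
I^f_{l,N}(x,x')&=\E\big[\phi(z^1_{l-1}(x))\,\phi(z^1_{l-1}(x'))\big],\\
I^b_{l,N}(x,x')&=\E\big[\nabla f_{l:L}(z_l(x))\cdot\nabla f_{l:L}(z_l(x'))\big],
\end{align*}
where $z^i_k$ is the $i$th coordinate of $z_k$. We write $I^f_{l,\infty}$ and $I^b_{l,\infty}$ for the limits as $N\to\infty$.
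\end{definition}

\paragraph{Normalization.} We follow the scaling used in the proofs of \citet{lou}. Their model has variance $2/d$ in the first layer, but the constant $1/2$ in their Theorem~1 corresponds to $1/d$. By homogeneity, using $2/d$ doubles $I^f$ and leaves $I^b$ unchanged. They also write $I^b$ with a single coordinate of the gradient. That quantity is $1/N$ times ours and tends to zero; the factor $N$ is implicit in their back-propagation recursion. Lastly, their proof carries a loss-dependent factor $\tilde q+\bigO(L^{-2})$ that is absent from their definition. Including such a factor, with $\tilde q\neq0$, changes only the constants below.

\section{The Equilibrium in Infinite Width FFNNs}

Fix $\epsilon\in(0,1)$ and let
\[
E_\epsilon=\big\{(x,x'):\ \|x\|=\|x'\|=\sqrt d,\ \ x\cdot x'/d<1-\epsilon\big\}.
\]
Throughout, $(x,x')\in E_\epsilon$. The constants in our estimates depend only on $\epsilon$, and on $\alpha$ where it appears.

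\subsection{Backward information as a slope}

If $U,V$ are standard Gaussians with correlation $c$, the arc-cosine formula \citep{cho} reads
\begin{equation}\label{eq:g}
g(c):=2\,\E[\phi(U)\phi(V)]=c+\frac{\sqrt{1-c^2}-c\arccos c}{\pi},
\qquad g'(c)=1-\frac{\arccos c}{\pi}.
\end{equation}
Thus $g$ is convex and strictly increasing on $[-1,1]$, with $g(-1)=0$, $g(1)=1$, and $c<g(c)<1$ for $c<1$. Define
\[
c_1=x\cdot x'/d,\qquad c_{k+1}=g(c_k),\qquad \Delta_k=c_{k+1}-c_k>0.
\]
Note that $0\le c_2<c_3<\dots<1$. The law of large numbers gives $I^f_{l,\infty}=c_l/2$ (Appendix~\ref{app:forward}). The same sequence controls the backward pass.

\begin{proposition}[Chord bounds]\label{prop:chord}
Let $3\le l<L$, and let $G$ be the $(L-l)$-fold iterate of $g$. Then $I^b_{l,\infty}(x,x')$ exists and equals $G'(c_l)$. Moreover,
\begin{equation}\label{eq:chord}
\frac{\Delta_{L-1}}{\Delta_{l-1}}\le I^b_{l,\infty}(x,x')\le\frac{\Delta_L}{\Delta_l}.
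\end{equation}
\end{proposition}

The proof, in Appendix~\ref{app:backward}, never expands the gradient as a product of weight matrices. The dependence between the forward and backward passes therefore does not have to be estimated.

\subsection{Information loss at large depth}

The next three statements contain Theorem~1, Theorem~2 and Corollary~1 of \citet{lou}. They are proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Forward information loss]\label{thm:forward}
We have
\[
\IL^f_l:=\sup_{E_\epsilon}\big|I^f_{l,\infty}-\tfrac12\big|=\Theta(l^{-2}).
\]
More precisely, $l^2\big(\tfrac12-I^f_{l,\infty}\big)\to9\pi^2/4$ uniformly on $E_\epsilon$.
\end{theorem}

Since $1-c_k$ has order $k^{-2}$, one expects its increments $\Delta_k$ to have order $k^{-3}$. Through \eqref{eq:chord}, this is the source of the exponent $3$ in the next result.

\begin{theorem}[Backward information loss]\label{thm:backward}
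Uniformly over $3\le l<L$ and $(x,x')\in E_\epsilon$,
\begin{equation}\label{eq:master}
I^b_{l,\infty}(x,x')=\Big(\frac lL\Big)^3
\exp\Big\{\frac92\Big(\frac{\log l}{l}-\frac{\log L}{L}\Big)+\bigO(l^{-1})\Big\}.
\end{equation}
In particular:
\begin{itemize}
\item For fixed $\alpha\in(0,1)$, $l=\lfloor\alpha L\rfloor$ and $L\to\infty$,
\[
\IL^b_l:=\sup_{E_\epsilon}\big|I^b_{l,\infty}-\alpha^3\big|=\Theta(L^{-1}\log L).
\]
\item For $l,L\to\infty$ with $l/L\to0$,
\[
\IL^b_l:=\sup_{E_\epsilon}\big|I^b_{l,\infty}\big|=\Theta\big((l/L)^3\big).
\]
\end{itemize}
\end{theorem}

Comparing the rates identifies the balanced layers.

\begin{corollary}[Equilibrium]\label{cor:eq}
In the regimes of Theorem~\ref{thm:backward}, $\IL^f_l=\Theta(\IL^b_l)$ if and only if $l=\Theta(L^{3/5})$.
\end{corollary}

\section{Related work}

The forward asymptotics are known. The rate $l^{-2}$ appears in \citet{hayouimpact} and its logarithmic correction in \citet{hayountk}; \citet{matzberger} obtain a further term. The closest treatment to ours is that of \citet{terjekspectrum}, who use the inverse distance $t_k$ of Lemma~\ref{lem:depth}, up to scale, and derive the recursion \eqref{eq:step}. They sum it through successive upper and lower bounds involving the digamma function. We shorten that step by telescoping a logarithm, a standard method for slowly converging iterations \citep[cf.][Chapter~8]{debruijn}. We claim no novelty for Lemmas~\ref{lem:lln} and~\ref{lem:depth}, and prove them so that the argument is complete.

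The backward recursion was derived by \citet{schoenholz} under the assumption of gradient independence. Rigorous treatments with all widths growing together use Gaussian conditioning to handle the reuse of weights \citep{arora,yang,terjekconc}. Starting from the known limit, \citet[Section~24.4]{martens} express the layerwise NTK through derivatives of correlation maps, so the identity $I^b_{l,\infty}=G'(c_l)$ is not new. We proceed in the opposite order, differentiating at finite width and deducing the limit.

The tools for doing so are classical. The differentiation formula is the theorem of \citet{price}, whose Hermite form was applied to single activations by \citet{daniely}. Convergence of convex functions is well known to imply convergence of their derivatives \citep[Theorem~25.7]{rockafellar}. Comparing the derivative of an iterated generating function with the increments of an orbit is a familiar device for critical branching processes; see \citet{slack} and \citet{imomov} for the infinite variance theory, and \citet{liang} for the link between branching and neural kernels. Our contribution is to combine these tools so that the backward theorem follows from forward quantities alone.

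\section{Conclusion and Limitations}

Two applications of convexity reduce backward information loss, and with it the $L^{3/5}$ law, to the forward correlation sequence. Like the theorems it proves, the argument concerns expected kernels at initialization, with the width sent to infinity before the depth. It does not give concentration of the random backward kernel, which the conditioning methods do provide. The Equilibrium Hypothesis itself is a statement about trained networks and is not proved here.

\appendix

\section{Signal propagation at infinite width}

In this section the depth is fixed and $N\to\infty$.

\subsection{Forward propagation}\label{app:forward}

Write $S(c)=\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)$. Given the earlier layers, the pairs $X^i_k=(z^i_k(x),z^i_k(x'))^T$ are i.i.d.\ $\mathcal N(0,\Sigma_k)$, where
\[
\Sigma_1=S(c_1),\qquad \Sigma_{k+1}=\frac2N\sum_{i=1}^N\phi(X^i_k)\,\phi(X^i_k)^T.
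\]

\begin{lemma}[Law of large numbers]\label{lem:lln}
For every $c_1\in[-1,1]$ and every $k$, $\Sigma_k\to S(c_k)$ in $L^1$.
\end{lemma}

\begin{proof}
Let $M(\Sigma)=2\,\E[\phi(X)\phi(X)^T]$ for $X\sim\mathcal N(0,\Sigma)$. The map $M$ is continuous, preserves the diagonal, and sends $S(c)$ to $S(g(c))$. Given $\Sigma_k$, the matrix $\Sigma_{k+1}$ has mean $M(\Sigma_k)$ and its entries have variance $\bigO((\operatorname{Tr}\Sigma_k)^2/N)$. Chebyshev's inequality and induction give convergence in probability.

Each diagonal entry $D$ is non-negative with mean $1$, so $\E|D-1|=2\,\E\max(1-D,0)\to0$. The off-diagonal entry is bounded by the trace, so it is uniformly integrable and also converges in $L^1$.
\end{proof}

In particular, $I^f_{l,N}=\frac12\E\,\Sigma_l^{12}\to c_l/2$.

\subsection{Back-propagation: proof of Proposition~\ref{prop:chord}}\label{app:backward}

For $c\in[0,1]$, let $Z,Z'\in\R^N$ be independent of the weights, with i.i.d.\ coordinate pairs of law $\mathcal N(0,S(c))$. Let $(h_\beta)$ be the orthonormal Hermite basis for the standard Gaussian measure on $\R^N$. For a Lipschitz function $F=\sum_\beta F_\beta h_\beta$, we have
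\begin{equation}\label{eq:hermite}
\E[h_\beta(Z)h_\gamma(Z')]=\delta_{\beta\gamma}\,c^{|\beta|},
\qquad
\partial_iF=\sum_{\beta:\,\beta_i\ge1}\sqrt{\beta_i}\,F_\beta\,h_{\beta-e_i}\quad\text{in }L^2.
\end{equation}
The first identity is Mehler's \citep[Chapter~11]{odonnell}, and the second is Gaussian integration by parts.

\begin{proof}
\emph{Step 1: an identity at finite width.} Take $F=f_{l:L}$ and let $a_j=\sum_{|\beta|=j}\E F_\beta^2\ge0$. Apply \eqref{eq:hermite} for fixed weights and then average; all terms are non-negative. This gives
\begin{equation}\label{eq:price}
G_N(c):=\E[F(Z)F(Z')]=\sum_{j\ge0}a_jc^j,
\qquad
\E[\nabla F(Z)\cdot\nabla F(Z')]=\sum_{j\ge1}ja_jc^{j-1}=G_N'(c).
\end{equation}
Hence $G_N$ is non-decreasing and convex on $[0,1]$. It is the output covariance of a network of depth $L-l+1$ with input correlation $c$, so $G_N\to G$ pointwise by Lemma~\ref{lem:lln}.

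Since $\phi$ is $1$-Lipschitz, each layer at most doubles the mean squared difference between the two values of a neuron. Therefore
\[
G_N(1)-G_N(c)=\tfrac12\,\E\big(F(Z)-F(Z')\big)^2\le2^{L-l}(1-c),
\]
and by convexity $0\le G_N'\le2^{L-l}$ on $[0,1]$.

Let $A_N$ be the event that both diagonal entries of $\Sigma_l$ are positive. Set $\rho_N=\Sigma_l^{12}/\sqrt{\Sigma_l^{11}\Sigma_l^{22}}$ on $A_N$, and $\rho_N=0$ elsewhere. Then $\rho_N\in[0,1]$, because $\phi\ge0$. On $A_N$ and given $\Sigma_l$, the vectors $z_l(x)$ and $z_l(x')$ are positive multiples of a pair $Z,Z'$ with correlation $\rho_N$, independent of $F$. Positive multiples do not affect $\nabla F$. Off $A_N$, one of the two vectors is zero, and so is its gradient. Thus \eqref{eq:price} yields
\begin{equation}\label{eq:finite}
I^b_{l,N}(x,x')=\E\big[G_N'(\rho_N)\,\mathbf 1_{A_N}\big].
\end{equation}

\emph{Step 2: chords give the limit in width.} By Lemma~\ref{lem:lln}, $\mathbb P(A_N)\to1$ and $\rho_N\to c_l\in(0,1)$ in probability. For small $\delta>0$, on the event $|\rho_N-c_l|\le\delta$, convexity gives
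\[
\frac{G_N(c_l-\delta)-G_N(c_l-2\delta)}{\delta}\le G_N'(\rho_N)\le\frac{G_N(c_l+2\delta)-G_N(c_l+\delta)}{\delta}.
\]
As $N\to\infty$ and then $\delta\to0$, both bounds tend to $G'(c_l)$, since $G$ is differentiable. So $G_N'(\rho_N)\to G'(c_l)$ in probability. Bounded convergence in \eqref{eq:finite} gives $I^b_{l,\infty}=G'(c_l)$.

\emph{Step 3: chords give the bounds in depth.} The convex function $G$ maps $c_{l-1}<c_l<c_{l+1}$ to $c_{L-1}<c_L<c_{L+1}$. Its derivative at $c_l$ lies between the slopes of the two adjacent chords, which is \eqref{eq:chord}.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:forward}}

We first solve the forward recursion. Put $u_k=1-c_k$ and $t_k=3\pi/\sqrt{2u_k}$, so that $t_k\ge1$. We write $\bigO_+$ for a remainder that is also non-negative.

\begin{lemma}[Forward recursion]\label{lem:depth}
Uniformly over $k\ge1$ and $(x,x')\in E_\epsilon$,
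\[
k\le t_k=k+\tfrac32\log k+\bigO(1),
\qquad
\Delta_k=9\pi^2\,t_k^{-3}\big(1+\bigO_+(t_k^{-2})\big).
\]
\end{lemma}

\begin{proof}
On $[0,2]$ we have $\arccos(1-s)=2\arcsin\sqrt{s/2}=\sqrt{2s}\,(1+\bigO_+(s))$. Integrating $1-g'$ from $c_k$ to $1$ gives
\[
\Delta_k=\frac1\pi\int_0^{u_k}\arccos(1-s)\,ds=\frac{2u_k}{t_k}\big(1+\bigO_+(t_k^{-2})\big).
\]
This is the second claim, because $2u_k=9\pi^2t_k^{-2}$.

Let $y=\Delta_k/u_k=2/t_k+\bigO_+(t_k^{-3})$. Convexity gives $g(c)\le(1+c)/2$, so $0<y\le\frac12$. In this range $(1-y)^{-1/2}=1+\frac12y+\frac38y^2+\bigO_+(y^3)$. Since $u_{k+1}=u_k(1-y)$, we obtain
\begin{equation}\label{eq:step}
t_{k+1}=t_k(1-y)^{-1/2}=t_k+1+\frac{3}{2t_k}+\bigO_+(t_k^{-2}).
\end{equation}
The increments of $t_k$ thus lie between $1$ and an absolute constant. Also $1\le t_1\le3\pi/\sqrt{2\epsilon}$, which is the only place where $\epsilon$ enters. Hence $k\le t_k\le Ck$ for some $C=C(\epsilon)$.

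By \eqref{eq:step}, $\log(t_{k+1}/t_k)=1/t_k+\bigO(k^{-2})$. Substituting this back into \eqref{eq:step} gives
\[
t_{k+1}-t_k=1+\tfrac32\,(\log t_{k+1}-\log t_k)+\bigO(k^{-2}).
\]
Summing, $t_k=k+\frac32\log t_k+\bigO(1)$. Finally, $\log t_k=\log k+\bigO(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
We have $\frac12-I^f_{l,\infty}=u_l/2=9\pi^2/(4t_l^2)$. By Lemma~\ref{lem:depth}, the ratio $t_l/l$ lies in $[1,C]$ and tends to $1$, uniformly on $E_\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:backward}}

\begin{proof}
Let $k\ge3$ and $j\in\{k-1,k\}$. By Lemma~\ref{lem:depth}, the ratio $t_j/k$ is at least $\frac12$ and equals $1+\frac32\frac{\log k}{k}+\bigO(k^{-1})$. Take logarithms in the formula for $\Delta_j$ and use $(\log k)^2/k^2=\bigO(k^{-1})$ to get
\[
\log\Delta_j=\log(9\pi^2)-3\log k-\frac92\,\frac{\log k}{k}+\bigO(k^{-1}).
\]
Apply this with $k=L$ and with $k=l$. Both bounds in \eqref{eq:chord} then take the form of the right-hand side of \eqref{eq:master}, which proves \eqref{eq:master}. The two cases follow, uniformly on $E_\epsilon$.
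\begin{itemize}
\item If $l=\lfloor\alpha L\rfloor$, then $(l/L)^3=\alpha^3+\bigO(L^{-1})$ and $\frac{\log l}{l}=\frac{\log L}{\alpha L}+\bigO(L^{-1})$. Hence
\[
I^b_{l,\infty}=\alpha^3+\frac92\,\alpha^2(1-\alpha)\,\frac{\log L}{L}+\bigO(L^{-1}).
\]
The coefficient of $L^{-1}\log L$ is positive, which gives both the upper and the lower bound.
\item If $l,L\to\infty$ with $l/L\to0$, the exponential in \eqref{eq:master} tends to $1$, so $I^b_{l,\infty}\sim(l/L)^3$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Corollary~\ref{cor:eq}}

\begin{proof}
For $l=\lfloor\alpha L\rfloor$, the ratio $\IL^b_l/\IL^f_l$ has order $L\log L$, so equilibrium fails. For $l,L\to\infty$ with $l/L\to0$, the ratio has order $l^5/L^3$. This stays between two positive constants exactly when $l=\Theta(L^{3/5})$.
\end{proof}

\end{document}
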